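# Proving Hardness of Smoothed Mutual Information Bounds using Randomized Rounding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the problem of minimizing Laplace smoothed conditional entropy over contingency tables with given row sums, which arises when pruning the search for approximate functional dependencies. Pennerath, Mandros and Vreeken showed that their lower bound for this problem is attained exactly when the row sums can be split into blocks of equal weight, and hence that the problem is NP-hard. Their proof optimizes two entropy terms separately and then determines when both optima can be met at once. In this paper, we replace that analysis by one averaging step. Every table is an average of tables that keep each row in a single cell, and all such tables have the same smoothed joint entropy. This gives an exact expression for the optimum, from which the bound, its equality case, and NP-hardness for every pseudocount follow in a few lines.

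**CCS CONCEPTS:** Information systems → Data mining.

**KEYWORDS:** smoothed entropy, NP-hardness, number partitioning, randomized rounding

## 1 INTRODUCTION

Finding the sets of features that best determine a target variable is a basic problem in data mining. Mutual information is a natural score for it, but its empirical estimate is inflated on sparse data and needs correcting [8]. Pennerath et al. [10] do so by adding a pseudocount $\alpha$ to each cell of the contingency table, and maximize the resulting **smoothed mutual information** (SMI) by branch-and-bound. They prune with a relaxed bound, a choice justified by their main theorem: the entropy minimization problem behind the exact bound is NP-hard. Their proof is the only one we know of for $\alpha>0$.

Without smoothing, such problems are well understood. Mumey and Gedeon [9] reduce partition problems to mutual information quantization, and Kovačević et al. [6] prove the case $\alpha=0$ of the theorem, including strong NP-hardness. Kurkoski and Yagi [7] and Geiger and Amjad [5] show by convexity that deterministic maps maximize mutual information. Cicalese et al. [1] connect this fact with the hardness of maximizing the entropy of a function of a random variable. The arguments of [1, 6] rely on one variable being a function of the other, which smoothing rules out by making every cell positive.

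In this paper, we show that the convexity idea of [5, 7] nevertheless applies if we use it on the counts *before* smoothing. Writing a stochastic matrix as an average of deterministic ones is classical [3], and sampling from such an average is randomized rounding [11]. What we add is the observation that on the rounded tables the smoothed joint entropy is constant, so that only one term is left to optimize.

Our contributions are the following. We (1) give an exact expression for the optimum, (2) deduce both theorems of [10], with hardness for every fixed $\alpha$, and, as by-products, (3) shorten the derivation of their global pruning bound and (4) show that the exact global bound is itself NP-hard when $\alpha$ is part of the input.

Proofs are collected in the appendix. The whole proof of the main theorem consists of Eq. 2 and Appendix 6.1, and uses no result of [10].

## 2 SMOOTHED TABLES

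In this section we fix notation, list the textbook facts we use, and recall the problems posed in [10].

### 2.1 Notation and basic facts

Logarithms are natural, and $\varphi(u)=u\log u$ with $\varphi(0)=0$. A *table* $T=(t_{z,y})$ holds nonnegative integer counts. It has one row for each of the $m$ values $y$ of the target $Y$, and one column for each of the $N$ values $z$ of a variable $Z$. Let $n$ be its total count. For a pseudocount $\alpha\ge0$, the *smoothed distribution* of $T$ is

$$P_T(z,y)=\frac{t_{z,y}+\alpha}{M}\qquad\text{with}\qquad M=n+Nm\alpha\ , \tag{1}$$

where we assume $M>0$. We write $\mathrm H_T$ for entropies under $P_T$. The smoothed conditional entropy is thus $\mathrm H_T(Y|Z)=\mathrm H_T(Z,Y)-\mathrm H_T(Z)$, and SMI is $\mathrm H_T(Y)-\mathrm H_T(Y|Z)$.

We need two facts about finite random variables [2, Theorems 2.6.5 and 2.6.4].

* **(A)** Conditioning does not increase entropy: $\mathrm H(Y|Z)\ge \mathrm H(Y|Z,F)$.
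* **(B)** If $Z$ has $N$ possible values then $\mathrm H(Z)\le\log N$, with equality if and only if $Z$ is uniform.

The *partition problem* asks whether given positive integers can be split into $N$ blocks of equal sum. It is NP-complete for $N=2$. When $N$ is part of the input it contains 3-Partition, and is strongly NP-complete [4].

### 2.2 Problem statement

Suppose the search has reached a feature set $\mathbf X$ with $N_{\mathbf X}$ values and counts $n_{\mathbf x,y}$. Adding features splits each value $\mathbf x$ into several columns. The exact pruning bound is therefore given by the following global problem.

**Problem G** (Problem 2 of [10]). *Given $\alpha$ and $(n_{\mathbf x,y})$, assign one or more columns to each $\mathbf x$, and distribute each count $n_{\mathbf x,y}$ in row $y$ over the columns of $\mathbf x$, so that the resulting table has maximal SMI.*

Fixing one value $\mathbf x$ and its number of columns, and writing $a_y=n_{\mathbf x,y}$, gives the local problem that the main theorem is about.

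**Problem L** (Problem 3 of [10]). *Given $\alpha$, counts $a_1,\dots,a_m$ and $N\ge1$, find*

$$H_{opt}(N)=\min_T \mathrm H_T(Y|Z)$$

*and a table reaching it, where $T$ ranges over the tables with $N$ columns and row sums $a_1,\dots,a_m$.*

## 3 BOUNDS AND COMPLEXITY

In this section we reduce Problem L from tables to partitions, and then read off the results of [10].

### 3.1 Table decomposition

A *partition* is a map $f$ from rows to columns. It is *balanced* if its $N$ block sums $s_z=\sum_{y:f(y)=z}a_y$ are equal. Its table $T_f$ puts the whole count $a_y$ in cell $(f(y),y)$, and we abbreviate $\mathrm H_{T_f}$ to $\mathrm H_f$.

Whatever $f$ is, the smoothed cells of $T_f$ are the numbers $a_1+\alpha,\dots,a_m+\alpha$ together with $(N-1)m$ copies of $\alpha$. Only their positions depend on $f$. The joint entropy $\mathrm H_f(Z,Y)$ is hence a constant $C$, and

$$\mathrm H_f(Y|Z)=C-\mathrm H_f(Z)\ ,\qquad C=\log M-\frac{\sum_y\varphi(a_y+\alpha)+(N-1)\,m\,\varphi(\alpha)}{M}\ . \tag{2}$$

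A general table may spread a row over several cells. We call $f$ a *rounding* of $T$ if it selects a nonzero cell in each nonzero row, that is, if $t_{f(y),y}>0$ whenever $a_y>0$. Every table is a weighted average of the tables of its roundings. Tab. 1 illustrates this on the example counts $(4,2,1,1)$ of [10].

| | $T$ | $T_f$ | $T_{f'}$ |
|---|:-:|:-:|:-:|
| $y_1$ | 4, 0 | 4, 0 | 4, 0 |
| $y_2$ | 1, 1 | 2, 0 | 0, 2 |
| $y_3$ | 0, 1 | 0, 1 | 0, 1 |
| $y_4$ | 0, 1 | 0, 1 | 0, 1 |
| smoothed conditional entropy (bits) | 1.786 | 1.773 | 1.727 |

**Table 1: A table and its two roundings, for $N=2$ and $\alpha=1$. Both roundings have joint entropy 2.727 bits, and the balanced one is optimal.**

Applying (A) to this average gives the only auxiliary statement we need.

**Property 1.** *We have $H_{opt}(N)=C-\max_f \mathrm H_f(Z)$, and every rounding of an optimal table attains this maximum.*

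The proof is in Appendix 6.1.1.

### 3.2 Local Bound

Replacing the maximum in Property 1 by $\log N$ gives

$$H_{app}(N)\stackrel{\text{def}}{=}C-\log N\ .$$

With $C$ as in Eq. 2, this is exactly the local bound of [10, Eq. 14]. We obtain its admissibility together with its equality case, which is Theorem 3.1 of [10].

**Theorem 3.1.** *For every $\alpha\ge0$ we have $H_{app}(N)\le H_{opt}(N)$, with equality if and only if the counts $a_1,\dots,a_m$ have a balanced partition into $N$ blocks.*

The proof is in Appendix 6.1.2.

### 3.3 Global Bound

The same averaging step applies directly to Problem G, so there is no need to assemble a global bound from local ones. Let $n_y=\sum_{\mathbf x}n_{\mathbf x,y}$ and $n=\sum_y n_y$.

**Property 2.** *Every table with $N$ columns that is feasible for Problem G has SMI at most*

$$g(N)=\log N+\frac{\sum_{\mathbf x,y}\varphi(n_{\mathbf x,y}+\alpha)+(N-N_{\mathbf X})\,m\,\varphi(\alpha)-\sum_y\varphi(n_y+N\alpha)}{n+Nm\alpha}\ . \tag{3}$$

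The proof is in Appendix 6.2.1. Maximizing $g$ over $N\ge N_{\mathbf X}$ gives the pruning bound of [10, Eq. 15].

### 3.4 Problem complexity

By Property 1, any rounding of an optimal table is balanced as soon as some partition is. This yields the main theorem, which is Theorem 3.2 of [10]. As there, NP-hardness means that one call to a solver decides an NP-complete problem in polynomial time.

**Theorem 3.2.** *Problem L is NP-hard. For every fixed $\alpha\ge0$, it is NP-hard already for $N=2$, and strongly NP-hard when $N$ is part of the input.*

The proof is in Appendix 6.1.3. It reads only the returned table and uses only integer arithmetic. For rational $\alpha$, the theorem also holds if the solver returns only the value $H_{opt}(N)$, up to an error of $1/(10M^2)$. We show this in Appendix 6.2.2.

Theorem 3.2 does not by itself make Problem G hard, as there the number of columns is free. A large pseudocount, however, makes two columns the best choice whenever a balanced partition into two blocks exists.

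**Theorem 3.3.** *With $\alpha$ part of the input, Problem G is NP-hard, even for $N_{\mathbf X}=1$.*

The proof is in Appendix 6.2.3.

## 4 COMPARISON

We now compare the two proofs. To reach Theorems 3.1 and 3.2, Pennerath et al. [10]

1. reverse the conditioning using the symmetry of mutual information (their Eq. 9),
2. relax the minimum into two separate optimization problems (Eqs. 10–12),
3. identify all minimizers of the smoothed entropy of a row, by an exchange argument and a derivative computation (their Property 3),
4. recombine the rows into a closed form (Eqs. 13–14), and
5. characterize when the relaxation is lossless (their Property 4), before proving the two directions of the equivalence in turn.

Our proof replaces these five steps by Eq. 2 and one application of (A). That inequality says nothing about pseudocounts or partitions, and we never need its equality case. The two proofs share only (B) and the hardness of the partition problem. The shorter argument also gives more, since Property 1 describes the optimum on all instances, including those where the bound is not attained.

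## 5 CONCLUSION

We revisited the hardness of bounding smoothed mutual information. Rounding shows that an optimal table never needs to split a row, and among tables with unsplit rows only the entropy of the column sums varies. The local problem is therefore a number partitioning problem for every pseudocount. Our hardness proof for the global problem lets $\alpha$ grow with the counts, and we leave its complexity for a fixed $\alpha>0$ to future work.

## REFERENCES

[1] Ferdinando Cicalese, Luisa Gargano, and Ugo Vaccaro. 2018. Bounds on the Entropy of a Function of a Random Variable and their Applications. *IEEE Trans. Inf. Theory* 64, 4. arXiv:1712.07906.

[2] Thomas M. Cover and Joy A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[3] A. S. Davis. 1961. Markov Chains as Random Input Automata. *Amer. Math. Monthly* 68, 3, 264–267.

[4] Michael R. Garey and David S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman.

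[5] Bernhard C. Geiger and Rana Ali Amjad. 2016. Hard Clusters Maximize Mutual Information. arXiv:1608.04872.

[6] Mladen Kovačević, Ivan Stanojević, and Vojin Šenk. 2012. On the Hardness of Entropy Minimization and Related Problems. In *ITW*. IEEE. arXiv:1207.1238.

[7] Brian M. Kurkoski and Hideki Yagi. 2014. Quantization of Binary-Input Discrete Memoryless Channels. *IEEE Trans. Inf. Theory* 60, 8. arXiv:1107.5637.

[8] Panagiotis Mandros, Mario Boley, and Jilles Vreeken. 2017. Discovering Reliable Approximate Functional Dependencies. In *KDD*. ACM, 355–363.

[9] Brendan Mumey and Tomáš Gedeon. 2003. Optimal Mutual Information Quantization is NP-complete. Manuscript.

[10] Frédéric Pennerath, Panagiotis Mandros, and Jilles Vreeken. 2020. Discovering Approximate Functional Dependencies using Smoothed Mutual Information. In *KDD*. ACM, 1254–1264.

[11] Prabhakar Raghavan and Clark D. Thompson. 1987. Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. *Combinatorica* 7, 4, 365–374.

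## 6 APPENDIX

### 6.1 Proof of the main theorem

#### 6.1.1 Proof of Property 1

*Proof.* Let $T$ be an optimal table. Draw a random partition $F$ by sending each row $y$, independently, to column $z$ with probability $t_{z,y}/a_y$ (or $1/N$ if $a_y=0$). The possible values of $F$ are exactly the roundings of $T$. Given $F$, draw $(Z,Y)$ from $P_{T_F}$.

Cell $(z,y)$ of $T_F$ has expected value $t_{z,y}$, so by Eq. 1 the pair $(Z,Y)$ has distribution $P_T$. By (A),

$$H_{opt}(N)=\mathrm H(Y|Z)\ \ge\ \mathrm H(Y|Z,F)=\sum_f\Pr(F=f)\,\mathrm H_f(Y|Z)\ .$$

Every $T_f$ is feasible, so $\mathrm H_f(Y|Z)\ge H_{opt}(N)$ for all $f$. The display then forces equality for every $f$ of positive probability, that is, for every rounding of $T$. Substituting $\mathrm H_f(Y|Z)=C-\mathrm H_f(Z)$ from Eq. 2 gives both claims. □

#### 6.1.2 Proof of Theorem 3.1

*Proof.* By Property 1,

$$H_{opt}(N)-H_{app}(N)=\log N-\max_f\mathrm H_f(Z)\ . \tag{4}$$

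Under $P_{T_f}$, column $z$ has probability $(s_z+m\alpha)/M$. By (B) we thus have $\mathrm H_f(Z)\le\log N$, with equality if and only if $f$ is balanced. □

#### 6.1.3 Proof of Theorem 3.2

*Proof.* Given an instance $(a_1,\dots,a_m;N)$ of the partition problem, solve Problem L on the same numbers and take any rounding $f$ of the returned table. By Property 1, $f$ maximizes $\mathrm H_f(Z)$. By (B), it is therefore balanced if and only if a balanced partition exists, and comparing its block sums decides the instance. The reduction works for any $\alpha$ and changes neither $N$ nor the counts, so hardness for $N=2$ and strong hardness both carry over. □

### 6.2 Proofs of the additional results

#### 6.2.1 Proof of Property 2

*Proof.* Let $T$ be feasible with $N$ columns. Independently move each nonzero count $n_{\mathbf x,y}$, as a whole, to one column $z$ of $\mathbf x$, chosen with probability $t_{z,y}/n_{\mathbf x,y}$. Let $F$ record these choices, and draw $(Z,Y)$ from the smoothed distribution of the resulting table. As this table has expected value $T$, the pair $(Z,Y)$ has distribution $P_T$. By (A) and (B),

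$$\mathrm H_T(Y|Z)\ge \mathrm H(Y|Z,F)=\mathrm H(Z,Y|F)-\mathrm H(Z|F)\ge \mathrm H(Z,Y|F)-\log N\ .$$

Counts of different pairs $(\mathbf x,y)$ land in different cells. The smoothed cells are hence always the numbers $n_{\mathbf x,y}+\alpha$ together with $(N-N_{\mathbf X})m$ copies of $\alpha$, so that

$$\mathrm H(Z,Y|F)=\log M-\frac{\sum_{\mathbf x,y}\varphi(n_{\mathbf x,y}+\alpha)+(N-N_{\mathbf X})\,m\,\varphi(\alpha)}{M}\ .$$

Subtracting the resulting lower bound on $\mathrm H_T(Y|Z)$ from $\mathrm H_T(Y)=\log M-\frac1M\sum_y\varphi(n_y+N\alpha)$ gives Eq. 3. □

#### 6.2.2 Theorem 3.2 when only the value is returned

*Proof.* We use Pinsker's inequality [2, Lemma 11.6.1]. For a distribution $p$ on $N$ points, it states that $\log N-\mathrm H(p)\ge\frac12\big(\sum_z|p_z-1/N|\big)^2$.

If $f$ is not balanced, two of its block sums differ by at least 1. Two column probabilities then differ by at least $1/M$, and so $\sum_z|p_z-1/N|\ge1/M$. By Eq. 4, the difference $H_{opt}(N)-H_{app}(N)$ is thus $0$ if a balanced partition exists, and at least $1/(2M^2)$ otherwise.

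For rational $\alpha$, Eq. 2 lets us compute $H_{app}(N)$ within $1/(10M^2)$ in polynomial time. Given $H_{opt}(N)$ to the same accuracy, we know the difference within $1/(5M^2)$. Comparing it with $1/(4M^2)$ decides the instance. □

#### 6.2.3 Proof of Theorem 3.3

*Proof.* Let $a_1,\dots,a_m$, with sum $n$, be an instance of the partition problem with two blocks. Take $N_{\mathbf X}=1$, counts $n_{\mathbf x,y}=a_y$, and $\alpha=20n$. All feasible tables with $N$ columns have the same $\mathrm H_T(Y)$, and Eqs. 2 and 3 give $g(N)=\mathrm H_T(Y)-H_{app}(N)$. The best SMI with $N$ columns is therefore

$$g(N)-\big(H_{opt}(N)-H_{app}(N)\big)\ . \tag{5}$$

We first show that $g$ has its unique maximum over the positive integers at $N=2$. Since $M=\sum_y(a_y+N\alpha)$, Eq. 3 can be written as

$$M\,g(N)=\sum_y\Big[\varphi(\alpha+a_y)+(N-1)\,\varphi(\alpha)-N\varphi\big(\alpha+\tfrac{a_y}{N}\big)\Big]\ .$$

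In each bracket, apply Taylor's theorem around $\alpha+a_y/N$, which is the mean of the $N$ points $\alpha+a_y,\alpha,\dots,\alpha$. The constant and linear terms cancel, and the squared deviations sum to $a_y^2(N-1)/N$. All points lie in $[\alpha,1.05\alpha]$, where $\varphi''(u)=1/u$ is between $1/(1.05\alpha)$ and $1/\alpha$. Moreover, $Nm\alpha\le M\le1.05\,Nm\alpha$. With $K=\sum_y a_y^2/(2m\alpha^2)$, we obtain

$$\frac{K}{1.05^2}\cdot\frac{N-1}{N^2}\ \le\ g(N)\ \le\ K\cdot\frac{N-1}{N^2}\ .$$

Hence $g(2)\ge K/4.41$, while $g(N)\le K/4.5$ for every $N\ne2$. As SMI is nonnegative and $g(N)\to0$, this also shows that an optimal table exists.

Now solve Problem G, and accept if the returned table has two columns and an arbitrarily chosen rounding of it is balanced. If no balanced partition exists, we reject. If one exists, Eq. 5 and Theorem 3.1 show that two columns reach SMI $g(2)$, which no other number of columns can match. The returned table then solves Problem L for $N=2$. By Property 1 and (B) all its roundings are balanced, so we accept. □
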